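# Universal Approximation in a Synthetic Prediction Market of Fixed Size using Finite Bank Accounts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the synthetic prediction market of Nakshatri, Menon, Giles, Rajtmajer and Griffin, in which agents defined by ellipsoids buy single shares from a logarithmic market maker. We ask what the market can represent when its agents can run out of money. We show that $n+10$ agents with finite bank accounts approximate every continuous $[0,1]$-valued function on a compact subset of $\mathbb R^n$ uniformly, to any accuracy, and that eleven agents fit any finite data set. If every agent must hold a belief that ignores the price, $n+14$ agents suffice. At least $n$ agents are necessary, and with unlimited funds no fixed number is enough. We also show that a market of fixed size needs $\epsilon^{-(n+1)}$ trading epochs, up to a logarithmic factor in either direction, to approximate Lipschitz functions within $\epsilon$.

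## 1 Introduction

The price in a prediction market is commonly explained as a summary statistic of the traders' beliefs. It is a quantile for risk-neutral traders with fixed budgets [1] and a wealth-weighted mean for traders with logarithmic utility [2]. When traders deal repeatedly with a market maker, such as the Logarithmic Market Scoring Rule (LMSR) [3], several utility models lead to geometric or power means [4]. The effect of a budget on an optimal trade is analyzed in [5]. Aspnes et al. [6] show that predicting a model stock market with many trading strategies is computationally hard.

Synthetic markets use such aggregation for machine learning [7, 8]. In the market of Nakshatri et al. [9], each agent buys one share per epoch while the input lies in a price-dependent convex set. They prove that, with unlimited funds and one agent per data point, the market fits any finite data set. From this they derive an $L^2$ approximation result in which the number of agents grows with the accuracy. Finite bank accounts enter their work as a way to force convergence and simplify implementation. Later experiments found that accuracy is sensitive to the size of the accounts [10]. We know of no analysis of how accounts change what the market can represent.

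Certain neural networks of fixed size are universal approximators [11, 12]. Cheng, Wang and Wang [13] recently showed that the minimum size is $n+1$ hidden neurons for $n\ge2$, if the activation function can be designed for the purpose. We borrow from [12, 13] the plan of computing the address of a grid cell and then consulting a table. Storing the table in the digits of one parameter goes back at least to [14], and storing increments of a Lipschitz function appears in [15]. A market offers no activation to design and no wiring, since its agents interact only through a single price. Our task is to obtain these operations from the trading rules of [9].

We prove the following:

1. With finite accounts, $n+10$ agents approximate every continuous function into $[0,1]$ on a compact subset of $\mathbb R^n$ uniformly. Eleven agents fit any finite data set in any dimension.
2. With four more agents, the same holds when no agent's belief depends on the price.
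3. Fewer than $n$ agents are not universal. With unlimited funds, no fixed number of agents is universal.
4. For Lipschitz targets and any fixed number $N\ge n+10$ of agents, the best worst-case closing time at accuracy $\epsilon$ has order between $\epsilon^{-(n+1)}/\log(1/\epsilon)$ and $\epsilon^{-(n+1)}\log(1/\epsilon)$.

The results concern the epochal model of [9, Section 2], with the agent parameters, accounts and liquidity all free. They do not cover the random arrivals used in that paper's experiments.

Section 2 describes the model. Section 3 contains the constructions and the lower bounds. Section 4 gives conclusions and open problems.

## 2 Binary Market Model with Bank Accounts

### 2.1 Market Details

LMSR prices depend only on the *state* $d=q^1-q^0\in\mathbb Z$, where $q^y$ is the number of shares of Asset $y$ sold. The market opens at $d_0=0$. Let $\sigma$ be the logistic function, let $\beta>0$ be the liquidity factor, and put $p(u)=\sigma(\beta u)$. The spot prices are $p^1=p$ and $p^0=1-p$. The costs of one share are

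$$
\kappa^1(d)=\frac1\beta\log\frac{1+e^{\beta(d+1)}}{1+e^{\beta d}}=\int_d^{d+1}p,\qquad \kappa^0(d)=\kappa^1(-d)=1-\kappa^1(d-1).
$$

Both lie in $(0,1)$, and $\kappa^1$ is strictly increasing. Since $(\log p)'=\beta(1-p)$,

$$
\kappa^1(d+1)\le e^{\beta}\kappa^1(d)\ \text{ for all }d,\qquad \kappa^1(d+1)\ge e^{\beta/2}\kappa^1(d)\ \text{ for }d\le-2. \tag{1}
$$

Define the *exchange rate* $\rho=\kappa^1/\kappa^0$. From $p^y\le\kappa^y\le e^\beta p^y$ and (1),

$$
|\log\rho(d)-\beta d|\le\beta\ \text{ for all }d,\qquad \rho(d+1)\ge e^{\beta/2}\rho(d)\ \text{ for }d\ge1. \tag{2}
$$

### 2.2 Agent Purchase Policies

Each agent buys only one asset $y$. We call it a *bull* if $y=1$ and a *bear* if $y=0$. Given an input $\mathbf x$ in a compact set $D\subset\mathbb R^n$, it computes the score

$$
s(\mathbf x)=\alpha\Big(1-\sum_j\theta_j(x_j-h_j)^2\Big)+\theta_0 .
$$

It is *willing* at state $d$ if

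$$
\sigma\big(s(\mathbf x)+w\,(p^y(d)-\tfrac12)\big)\ge(1+\tau)\,\kappa^y(d). \tag{3}
$$

An agent with $w=0$ has a *fixed belief*. Our constructions use the margin $\tau=0$, as does the approximation proof in [9]. The lower bounds allow any $\tau$.

Each agent starts with a bank that does not depend on $\mathbf x$. In epoch $t$, every willing agent whose cash is at least the quoted cost $\kappa^y(d_t)$ buys one share at that cost. The *velocity* $d_{t+1}-d_t$ is the number of bulls that buy minus the number of bears that buy. The market *closes* at the first epoch without a purchase, and $\bar p(\mathbf x)$ denotes the final price of Asset 1.

With finite banks the market always closes. If a bull bought infinitely often, its costs would tend to zero, so $\liminf d_t=-\infty$. This would require infinitely many bear purchases at negative states, each costing more than $1/2$. The case of a bear is symmetric.

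**Lemma 1.** *Let $\tau=0$ and fix $\beta$, a finite range of states and an integer $u$. On that range, a bull or a bear can be made willing exactly on $\{d\le u\}$, exactly on $\{d\ge u\}$, or everywhere, for all $\mathbf x\in D$. Fixed beliefs suffice except for a bull on $\{d\ge u\}$ and a bear on $\{d\le u\}$.*

*Proof.* By the symmetry $d\mapsto-d$ it is enough to treat bulls. First take $\alpha=0$. For $\{d\le u\}$, take $w=0$ and $\kappa^1(u)<\sigma(\theta_0)<\kappa^1(u+1)$. A large $u$ gives the whole range. For $\{d\ge u\}$, choose $\theta_0$ so that the argument of $\sigma$ in (3) is $w(p(d)-p(u-\frac12))$, and take $w$ large. The finitely many inequalities involved are strict, so they persist for a spherical score with small $\alpha>0$. ∎

An agent with very little money can store a table. As its asset becomes cheaper, its purchases spell out a greedy expansion of its bank, much like Rényi's expansions in a non-integer base [16].

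**Lemma 2.** *Suppose $e^{\beta\ell/2}>1+2/\beta$. Let $\mathcal M$ be a finite set of states $d\le-2$, called marks, any two at least $\ell$ apart. Give an always willing bull the bank $\sum_{d\in\mathcal M}\kappa^1(d)$. This bank is less than $1$. If the state never passes below a mark without first visiting it, the bull buys at the first visit to each mark and at no other time.*

*Proof.* Let $d$ be the highest unvisited mark. By induction, the bull's cash is the sum of $\kappa^1$ over the marks at or below $d$. This is at least $\kappa^1(d)$. By (1) it is at most

$$
\frac{\kappa^1(d)}{1-e^{-\beta\ell/2}}<\Big(1+\frac\beta2\Big)\kappa^1(d)\le\kappa^1(d+1).
$$

So the bull can pay at $d$ and at no higher state. ∎

## 3 Properties of the Market

### 3.1 Approximation

**Proposition 1.** *Let $z_i(\mathbf x)=\gamma\|\mathbf x-\mathbf h^i\|^2$, for $i=1,\dots,k$, take values in $[0,1]$ on $D$. Let $\eta>0$ and let $f:D\to[\eta,1-\eta]$ satisfy*

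$$
|f(\mathbf x)-f(\mathbf x')|\le\Lambda\,\|\mathbf z(\mathbf x)-\mathbf z(\mathbf x')\|_\infty .
$$

*For every sufficiently large integer $m$, there is a market with $k+10$ agents and finite banks that closes within $O(m^{k+1}\log m)$ epochs and satisfies $\sup_D|\bar p-f|=O(1/m)$. The constants depend only on $k$, $\eta$ and $\Lambda$.*

The state will rise, fall and rise again. During the first rise, the cell containing $\mathbf x$ is recorded in the bears' cash. That cash determines the depth of the fall, and hence the number of marks passed. During the second rise, this number is transferred to the account of one bull, who runs out of money at the desired price.

*Proof.* Write $u\doteq v$ if $u-v$ is within $O(1)$ of a number that does not depend on the input.

**Step 0: The agents.** Fix a positive integer $L$ with $\sigma(-L/2)\le\eta$, and set

$$
\ell=\lceil 8m\log m\rceil,\qquad a=-(L+2)m,\qquad b=-(L+1)m,\qquad W=Lm .
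$$

By (2), the ratio $\rho(b)/\rho(a)$ is close to $e^{1/2}$ when $\beta=1/(2m)$ and close to $e$ when $\beta=1/m$. By continuity, we can choose $\beta$ between these values, with $e^\beta$ rational, so that

$$
\rho(b)=(2-\delta)\rho(a),\qquad \frac1{3\ell}<\delta<\frac1{2\ell}. \tag{4}
$$

Then $e^{\beta\ell/2}\ge m^2>1+2/\beta$, so Lemma 2 applies.

Let $\mathsf S_i$ be a bear with $w=0$ and the spherical score $-\beta u_i$, where $u_i=W+(2i+z_i(\mathbf x))m$. Its belief is $1-p(u_i)$. Since $1-p(d)<\kappa^0(d)<1-p(d-1)$, it is willing exactly when $d\ge c_i$, for an integer $c_i\in(u_i,u_i+2)$. Thus

$$
W+2m<c_1<\dots<c_k<c_*:=W+(2k+2)m .
$$

On $[a,c_*]$, both costs and both prices are bounded below by a positive constant.

Call $\mathbf c=(c_1,\dots,c_k)$ the *cell* of $\mathbf x$. The function $f$ varies by at most $2\Lambda/m$ among inputs with the same cell. For each cell that occurs, choose such an input $\mathbf x_{\mathbf c}$ and define real numbers $d^*$ and $V$ by

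$$
p(d^*(\mathbf c))=f(\mathbf x_{\mathbf c}),\qquad V(\mathbf c)=\int_b^{d^*(\mathbf c)}p .
$$

Then $|d^*|\le Lm$ and $V=\Omega(m)$. For distinct cells, $|f(\mathbf x_{\mathbf c})-f(\mathbf x_{\mathbf c'})|\le3\Lambda\|\mathbf c-\mathbf c'\|_\infty/m$. Hence

$$
|V(\mathbf c)-V(\mathbf c')|=O(\|\mathbf c-\mathbf c'\|_\infty). \tag{5}
$$

Put $B_i=\ell(Km)^i$, where the integer $K$ is fixed in Step 2. Until then, all implied constants are independent of $K$. The market consists of the following agents.

| Agent | Copies | Type | Willing at | Bank |
|---|---|---|---|---|
| $\mathsf S_i$, $i<k$ | 1 each | bear | $d\ge c_i$ | $B_i$ |
| $\mathsf S_k$ | 1 | bear | $d\ge c_k$ | $5B_k$ |
| $\mathsf A$ | 3 | bull | $d\ge0$ | $B_k$ |
| $\mathsf Y$ | 2 | bear | all $d$ | $5B_k$ |
| $\mathsf H$ | 1 | bear | $d\ge b$ | $5B_k$ |
| $\mathsf G$ | 1 | bear | $d\le a$ | $20B_k$ |
| $\mathsf F$ | 1 | bull | all $d$ | set in Step 5 |
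| $\mathsf E$ | 1 | bull | $d<a$ | set in Step 5 |
| $\mathsf Q$ | 1 | bull | all $d$ | set in Step 3 |

Copies act identically, and amounts of money are stated per copy. Lemma 1 supplies the last ten agents once the finite range of visited states is known. The bull $\mathsf Q$ is that of Lemma 2, with all marks below $a$. For now, treat $\mathsf F$ and $\mathsf E$ as having unlimited cash.

An agent other than $\mathsf F$ and $\mathsf Q$ is *broke* from the first epoch in which it is willing but cannot pay. A broke agent may still buy later at a lower cost. Call an epoch *irregular* if this happens, and *regular* otherwise. A broke agent holds less than $1$. While $d\le c_*$, which the steps below show is always the case, each of its purchases costs $\Omega(1)$. So there are $O(1)$ irregular epochs in the whole run. Each displaces the state by $O(1)$, and together they change the duration and cost of each stage below by $O(1)$.

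**Step 1: Recording the cell.** Suppose that $\mathsf S_1,\dots,\mathsf S_{i-1}$ are broke, while $\mathsf S_i$ and $\mathsf A$ are not. The regular velocity is $+1$ on $[0,c_i)$ and $0$ at $c_i$. Irregular epochs only lower the velocity and occur only at states $d\ge c_1$. So the state remains in $[0,c_i]$, climbs to $c_i$ and stalls there.

For $i<k$, the stall ends when $\mathsf S_i$ is broke. It costs $\mathsf Y$ the amount $B_i+O(1)$ and costs $\mathsf A$ the amount $B_i\rho(c_i)+O(1)$. Travel between stalls takes $O(m)$ epochs. Thus $\mathsf A$ reaches $c_k$ having spent $O(B_k/m)$, and the stall there lasts until $\mathsf A$ is broke.

The regular velocity is then $-3$ at $c_k$, $-2$ on $[b,c_k)$ and $-1$ on $(a,b)$. Purchases by $\mathsf A$ cannot take the state above $c_k$, and no broke agent is willing on $(a,b)$. So the state lands on $a$. Let $X(\mathbf c)$ and $U(\mathbf c)$ be the amounts that $\mathsf Y$ and $\mathsf F$ have spent on arrival. Then

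$$
X=\sum_{i<k}B_i+\Psi+O(m),\qquad \Psi(\mathbf c)=\frac{B_k-\sum_{i<k}B_i\rho(c_i)}{\rho(c_k)} . \tag{6}
$$

In particular $X\le4B_k$, so $\mathsf Y$, $\mathsf H$ and $\mathsf S_k$ have indeed been able to pay throughout. Let $r=5B_k-X\ge B_k$ be the cash of $\mathsf Y$. The agent $\mathsf H$ has made the same purchases as $\mathsf Y$ except on $(a,b)$, so

$$
\text{cash of }\mathsf H\doteq r. \tag{7}
$$

The agent $\mathsf F$ made the same purchases as $\mathsf A$ until $\mathsf A$ was broke. Adding the descent, a Riemann sum of a bounded monotone function, gives

$$
U\doteq\tfrac12\int_b^{c_k}p. \tag{8}
$$

**Step 2: Separating the cells.** Let $i$ be the largest index at which $\mathbf c$ and $\mathbf c'$ differ. By (2), both $\rho$ and $1/\rho$ change by $\Omega(|c_i-c_i'|/m)$ between $c_i$ and $c_i'$. Also $\sum_{j<i}B_j\le2B_i/(Km)$. For large $K$ it follows that

$$
|\Psi(\mathbf c)-\Psi(\mathbf c')|=\Omega\big(B_i|c_i-c_i'|/m\big)=\Omega\big(K\ell\,\|\mathbf c-\mathbf c'\|_\infty\big).
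$$

When $i\ge2$, the second estimate uses $\|\mathbf c-\mathbf c'\|_\infty\le m+2$. Since $\ell\ge m$, the same bound holds for $r$ by (6).

Put $\psi=(U+V)/\rho(a)$. By (5) and (8), $|\psi(\mathbf c)-\psi(\mathbf c')|=O(\|\mathbf c-\mathbf c'\|_\infty)$. Since $\delta\ell>1/3$, we can fix a constant $K$ for which $r$ is injective on cells and

$$
|\psi(\mathbf c)-\psi(\mathbf c')|\le\frac\delta2\,|r(\mathbf c)-r(\mathbf c')| . \tag{9}
$$

**Step 3: Placing the marks.** Let $\Gamma=\int_{-\infty}^ap$. By (9), there is a piecewise linear bijection $\Phi$ of $[0,\infty)$, with slopes in $[\delta/2,3\delta/2]$, such that for all cells

$$
\Phi(r+\Gamma)=\delta r-\psi+\text{constant}. \tag{10}
$$

Set $\nu_j=\lceil\Phi^{-1}(j)\rceil-j$. Then $\nu_0=0$ and $\nu_{j+1}-\nu_j\ge2/(3\delta)-2\ge\ell$. Give $\mathsf Q$ the marks $a-\nu_j$ for $1\le j\le B_k$.

Let $J(\nu)=\max\{j:\nu_j\le\nu\}$. The inequalities $\nu_J\le\nu<\nu_{J+1}$ give $\Phi^{-1}(J)\le\nu+J<\Phi^{-1}(J+1)$. That is,

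$$
J(\nu)=\lfloor\Phi(\nu+J(\nu))\rfloor. \tag{11}
$$

**Step 4: Reading the marks.** From $a$ the state moves to $a-2$. Below $a$, the bulls $\mathsf F,\mathsf E$ face the bears $\mathsf Y,\mathsf Y,\mathsf G$. By Lemma 2, the state falls by one per epoch and pauses for one epoch at each mark.

Let $a-\nu$ be the state at which $\mathsf Y$ becomes broke, and write $J=J(\nu)$. Each epoch costs $\mathsf Y$ between $1/2$ and $1$, so $\ell\le\nu\le10B_k+2$. In particular, the last mark is not reached and $\int_{-\infty}^{a-\nu}p\le e^{-\beta\ell}/\beta<1$.

The moves cost $\mathsf Y$ the amount $\int_{a-\nu}^a(1-p)+O(1)=\nu-\Gamma+O(1)$. The pauses cost $J+O(1)$, because the values of $\kappa^1$ at the marks sum to less than $1$. Therefore

$$
\nu+J=r+\Gamma+O(1).
$$

Combining this with (10) and (11) gives

$$
J\doteq\delta r-\psi. \tag{12}
$$

The regular velocity is now $+1$ below $a$ and $0$ at $a$, so the state returns to $a$. The broke $\mathsf Y$ can pay only above $a-\nu$. Hence no lower state is reached and $\mathsf Q$ buys nothing more. The agent $\mathsf G$ spends $r+O(1)$ going down and $\nu-\Gamma+O(1)$ coming back. Its bank covers this, and on its return

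$$
\text{cash of }\mathsf G\doteq J-2r. \tag{13}
$$

The round trip costs $\mathsf F$ the amount $2\Gamma+O(1)\doteq0$.

**Step 5: Setting the price.** The state stalls at $a$ until $\mathsf G$ is broke, climbs to $b$, and stalls there until $\mathsf H$ is broke. In each stall $\mathsf F$ pays, up to $O(1)$, the exchange rate times the bear's cash. By (4), (7), (12) and (13), the total spending of $\mathsf F$ so far is

$$
\doteq U+\rho(a)(J-2r)+\rho(b)\,r\;=\;U+\rho(a)(J-\delta r)\;\doteq\;U-\rho(a)\psi\;=\;-V .
$$

So there is one bank, independent of the input, that leaves $\mathsf F$ with $V(\mathbf c)+O(1)$ at this moment. Give it to both $\mathsf F$ and $\mathsf E$. Since $V=\Omega(m)$ and $\mathsf E$ has spent less than $\mathsf F$, neither has been short of cash.

From now on, $\mathsf F$ is the only buyer in regular epochs while the state is in $(a,c_1)$. When the state is $d$, it has therefore spent a further $\int_b^dp+O(1)$. Hence the state stays in $[b-O(1),d^*+O(1)]\subset(a,c_1)$. At closing $\mathsf F$ holds less than $1$, so the final state is $d^*+O(1)$. This gives $\bar p(\mathbf x)=f(\mathbf x)+O(1/m)$.

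Every stage lasts $O(B_k)=O(m^{k+1}\log m)$ epochs. ∎

**Proposition 2.** *Let $D\subset\mathbb R^n$ be compact, let $f:D\to[0,1]$ be continuous, and let $\epsilon>0$.*

1. *Some market with $n+10$ agents and finite banks satisfies $\sup_D|\bar p-f|<\epsilon$.*
2. *If $D$ is finite, eleven agents suffice.*
3. *If $f:[0,1]^n\to[\frac14,\frac34]$ is $1$-Lipschitz and $\epsilon\le\frac12$, the market in part 1 can be chosen to close within $O(\epsilon^{-(n+1)}\log(1/\epsilon))$ epochs. The constant depends only on $n$.*

*Proof.* Suppose $D\subset[-R,R]^n$. Let $\mathbf h^i$ be $-(nR+1)$ times the $i$th basis vector, and choose $\gamma>0$ so that $z_i\le1$ on $D$. We have

$$
z_i(\mathbf x)=\gamma\big(\|\mathbf x\|^2+2(nR+1)x_i\big)+\text{constant}.
$$

Since $\big|\|\mathbf x\|^2-\|\mathbf x'\|^2\big|\le2nR\|\mathbf x-\mathbf x'\|_\infty$, it follows that

$$
\|\mathbf z(\mathbf x)-\mathbf z(\mathbf x')\|_\infty\ge2\gamma\|\mathbf x-\mathbf x'\|_\infty .
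$$

So Proposition 1 applies, with $k=n$, to every Lipschitz function $D\to(0,1)$. These functions are uniformly dense among continuous functions $D\to[0,1]$, which proves part 1. Taking $m$ of order $1/\epsilon$ proves part 3.

For part 2, choose $\mathbf h^1$ outside the finitely many hyperplanes that bisect pairs of points of $D$. Then $z_1$ is injective on $D$, and Proposition 1 applies with $k=1$ to every function $D\to(0,1)$. ∎

Continuous functions are dense in $L^2(D)$. Hence $n+10$ agents also approximate every measurable binary function in the $L^2$ sense considered in [9].

### 3.2 Approximation with Fixed Beliefs

Only $\mathsf A$ and $\mathsf G$ above have $w\ne0$. The main obstacle to removing this dependence is the leftover cash of $\mathsf A$. With a fixed belief, $\mathsf A$ would spend that cash during the descent and corrupt the count of marks. We arrange for it to be negligible in all cells at once.

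**Proposition 3.** *The error bound of Proposition 1 is attained by a market with $k+14$ agents, all with fixed beliefs and finite banks. Hence parts 1 and 2 of Proposition 2 hold with $n+14$ and $15$ such agents, respectively.*

No bound on the closing time is claimed for this market.

*Proof.* Make the following changes to Step 0.

- Use five copies of $\mathsf A$ and three of $\mathsf Y$. Make $\mathsf A$ and $\mathsf G$ always willing.
- Add a bear $\mathsf S_*$ with bank $5B_k$, willing at $d\ge c_*$.
- Write $\zeta=e^\beta$, which is rational. Choose a positive integer $P$ with $P\zeta^{-j}\in\mathbb Z$ for $0\le j\le2km+1$. Redefine $B_i=P\ell(Km)^i$, and give $\mathsf S_i$ the bank $B_i$ for every $i\le k$.
- Give $\mathsf A$ the bank $B_A=2B_k\rho(c_*)+\phi$, with $\phi\in[0,1)$ chosen below.
- Let $W$ be a large integer, chosen after $m$ and $K$.

There are now $k+14$ agents, and by Lemma 1 all can have fixed beliefs. Below, $o(1)$ refers to $W\to\infty$, uniformly in the input and in $\phi$. The constants in $O(\cdot)$ do not depend on $W$ or $P$.

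**The ascent.** The regular velocity is again $+1$, with stalls at $c_1,\dots,c_k$ and then at $c_*$. A broke $\mathsf S_i$ holds less than $\kappa^0(c_1)\le e^{2k}\kappa^0(c_*)$, so there are $O(1)$ irregular epochs.

Before reaching $c_*$, the agent $\mathsf A$ spends $\sum_iB_i\rho(c_i)+O(W)$, which is less than $\frac34B_A$ for large $W$. After one regular epoch at $c_*$, no broke $\mathsf S_i$ can pay at any state $d\le c_*$. So $\mathsf A$ becomes broke exactly at $c_*$.

As $d\to\infty$, we have $\kappa^1(d)\to1$ and $\kappa^0(d+1)/\kappa^0(d)\to1/\zeta$. Hence the stall at $c_i$ costs $\mathsf Y$ the amount $B_i+o(1)$, and the stall at $c_*$ costs $\Psi+o(1)$, where now

$$
\Psi=2B_k-\sum_{i\le k}B_i\zeta^{\,c_i-c_*}.
$$

**The leftover cash.** Since $\kappa^1(d)=1-\kappa^0(d+1)$, the leftover cash of $\mathsf A$ is congruent modulo $1$ to

$$
B_A+\sum_t\kappa^0(d_t+1)=B_A+\sum_{d\ge1}\kappa^0(d)+\zeta^{-1}\Big(\sum_iB_i+\Psi\Big)+o(1),
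$$

where $t$ runs over its purchases. By the choice of $P$, every $B_i\zeta^{\,c_i-c_*-1}$ is an integer. Modulo $1$, the right side is therefore $\phi+\omega+o(1)$, with $\omega$ independent of the input and of $\phi$.

Put $\xi=\frac12\kappa^1(a-21B_k)$, which does not depend on $W$, and choose $\phi\equiv\xi-\omega\pmod 1$. The leftover cash lies in $[0,1)$, so for large $W$ it is less than $2\xi$ for every input. Fix such a $W$. The state will stay above $a-21B_k$, so $\mathsf A$ never buys again.

**The descent.** The velocity is $-5$ at $c_*$, $-4$ on $[b,c_*)$ and $-3$ on $[a,b)$. This part of the path does not depend on the input. Let $a-\nu_*$, with $1\le\nu_*\le3$, be its first state below $a$, and define $X$, $U$ and $r$ on arrival there. Then $X\doteq\Psi$, $X\le4B_k$ and $U\doteq0$, and (7) holds. Since $|\zeta^{c_i-c_*}-\zeta^{c_i'-c_*}|=\Omega(|c_i-c_i'|/m)$, Step 2 gives (9) with $K$ independent of $W$.

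Below $a$ the velocity is $-2$, or $-1$ at a mark. Choose $\Phi$, with slopes in $[\delta/4,3\delta/4]$, so that (10) holds with $\Phi(2r+\Gamma)$ on the left. For $j\ge1$, define $\nu_j$ as before, adding $1$ if necessary so that $\nu_j\equiv\nu_*+j-1\pmod2$. The marks remain at least $\ell$ apart, the descent skips none of them, and (11) holds up to $O(1)$.

Reaching $a-\nu$, for $\nu\ge\ell$, takes $(\nu+J)/2+O(1)$ epochs. It costs $\mathsf F$ the amount $\Gamma/2+O(1)$ and costs $\mathsf Y$ the amount $(\nu+J-\Gamma)/2+O(1)$. So $\mathsf Y$ becomes broke at a depth $\nu\in[\ell,20B_k+3]$ with

$$
\nu+J=2r+\Gamma+O(1),
$$

and (12) follows. Later purchases by $\mathsf Y$ can take the state no lower than $a-\nu-1$. By the spacing and parity of the marks, that state is not a mark.

**The return.** The regular velocities are now those of Steps 4 and 5. The state stays below $(L+1)m$, where bears pay $\Omega(1)$ per share, so there are again $O(1)$ irregular epochs. The agent $\mathsf G$ matched $\mathsf Y$ until $\mathsf Y$ was broke. On returning to $a$ it has spent

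$$
5B_k+\nu-\Gamma+O(1)=5B_k+2r-J+O(1).
$$

Its bank covers this, and (13) holds. The round trip costs $\mathsf F$ the amount $\frac32\Gamma+O(1)\doteq0$. Step 5 now gives the error bound. ∎

### 3.3 Number of Agents

The count in Proposition 2 is optimal up to an additive constant. The proof is a quadratic version of the rank argument in [13].

**Proposition 4.** *There is a continuous $f:[0,1]^n\to[0,1]$ such that every market with finite banks and fewer than $n$ agents has $\sup|\bar p-f|\ge1/2$.*

*Proof.* Let $\mathbf o$ be the center of the cube. Consider the closed set of points $\mathbf o+\frac{j}{2n}\mathbf u$ with $1\le j\le n$, $\|\mathbf u\|=1$ and $u_j\ge n^{-1/2}$. It is disjoint from its reflection in $\mathbf o$. Let $f$ be continuous, equal to $1$ on the set and $0$ on the reflection.

Every score is quadratic, so $s(\mathbf o+\mathbf v)-s(\mathbf o-\mathbf v)=2\nabla s(\mathbf o)\cdot\mathbf v$. With fewer than $n$ agents, some unit vector $\mathbf u$ is orthogonal to all these gradients. Choose $j$ with $|u_j|\ge n^{-1/2}$. The market runs identically at the two inputs $\mathbf o\pm\frac j{2n}\mathbf u$, where $f$ takes the values $0$ and $1$. ∎

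The remaining bounds use the limited complexity of the willingness rule.

**Lemma 3.** *There is an integer $C=C(n)$ with the following properties. For each agent and input, the willing states form at most $C$ intervals. On any $M\ge2$ pairs $(\mathbf x,d)$, condition (3) produces at most $M^C$ patterns as $\beta$, $\tau$ and the agent's parameters vary.*

*Proof.* For each $y$, and with $d$ real, (3) is a single first-order formula over the real exponential field. This structure is o-minimal [17]. In an o-minimal structure, the members of a definable family of subsets of the line have boundedly many components. Every definable family also has finite VC dimension, and hence polynomially many traces on finite sets [18, Chapters 3 and 5]. ∎

**Proposition 5.** *For all $n$ and $N$ there is an $M$ with the following property. Any $M$ distinct inputs have a binary labeling such that no market of $N$ agents with unlimited funds eventually keeps its price above $1/2$ at all inputs labeled $1$ and below $1/2$ at all inputs labeled $0$.*

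*Proof.* With unlimited funds and a fixed input, the velocity is a function of $d$ alone. It has absolute value at most $N$ and changes at most $2CN$ times. Put $R=N(2CN+1)$. Then $[1,R]$ contains a block of $N$ consecutive states on which the velocity is constant.

The state cannot jump over this block. If it ever exceeds $R$, it has left the block to the right, so the velocity on the block is positive and the state remains positive forever. The same argument applies on $[-R,-1]$. Thus the eventual side of the price is determined by the agents' types and their willingness on $[-R,R]$.

By Lemma 3, at most $2^N(M(2R+1))^{CN}$ labelings are realized. This is less than $2^M$ for large $M$. ∎

### 3.4 Convergence Time

A Lipschitz function carries on the order of $\epsilon^{-n}$ bits at accuracy $\epsilon$. This accuracy forces $\beta=O(\epsilon)$, and a bank account then releases its digits slowly. This explains the extra factor $1/\epsilon$ in the closing time. The counting of sign patterns below follows the method of Goldberg and Jerrum [19].

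**Proposition 6.** *Fix $n$ and $N$. There is a $\lambda>0$ such that, for every small $\epsilon$, some $1$-Lipschitz $f:[0,1]^n\to[\frac14,\frac34]$ satisfies*

$$
\sup_{\mathbf x}|p(d_t(\mathbf x))-f(\mathbf x)|>\epsilon
$$

*for every market with at most $N$ agents and every epoch*

$$
t\le T:=\big\lfloor\lambda\,\epsilon^{-(n+1)}/\log(1/\epsilon)\big\rfloor .
$$

*Proof.* Assume $\lambda\le1$. Implied constants depend only on $n$ and $N$. We may add agents with empty banks to make exactly $N$, and replace any unlimited bank by $T$.

Take a grid of spacing $4\epsilon$ with $M=\Theta(\epsilon^{-n})$ points. Each of the $2^M$ assignments of the values $\frac12\pm2\epsilon$ to the grid extends to an admissible $f$. If a market approximates this $f$ within $\epsilon$ at epoch $t$, the signs of $d_t$ on the grid determine the assignment. Moreover $0<|p(d_t)-\frac12|\le3\epsilon$ on the grid, which forces $\beta\le13\epsilon$. It suffices to show that markets with $\beta\le13\epsilon$ produce fewer than $2^M$ sign vectors up to epoch $T$.

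**Switches are rare.** Fix an input and an agent. In each epoch in which it is willing, the agent either pays or fails to pay. Consider consecutive such epochs $t<t'<T$ in which it first fails and then pays. Its cash $u$ at these epochs satisfies

$$
\kappa^y(d_{t'})\le u<\kappa^y(d_t)<1.
$$

**Case I:** $\kappa^y(d_{t'})<u/2$. The cost has halved, so (1) gives $t'-t\ge(\log2)/(N\beta)$. These time intervals are disjoint, so this case occurs $O(\beta T)$ times.

**Case II:** $\kappa^y(d_{t'})\ge u/2$. The purchase at least halves a balance that is below $1$. By (1), every cost up to epoch $T$ is at least $\frac12e^{-N\beta T}$. So this case occurs $O(1+\beta T)$ times.

Each agent therefore switches between paying and failing at most $S=O(1+\epsilon T)$ times.

**Counting runs.** Fix the agents' types and their willingness at all grid points and all states $|d|\le NT$. By Lemma 3 there are $\epsilon^{-O(1)}$ choices. The run at a given grid point is then determined by the switching times, if an initial failure is counted as a switch. So there are at most $(T+1)^{N(S+1)}$ candidate runs per point.

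Each candidate involves at most $NT$ tests of the form $B\ge\sum_{t\in I}\kappa^y(d_t)$, where $B$ is a bank and $|I|\le T$. Multiply by $\beta$, exponentiate and clear denominators. The test becomes a polynomial inequality of degree $O(T^2)$ in $e^\beta$ and $e^{\beta B}$. Over all points and candidates, we obtain at most

$$
M'=MNT\,(T+1)^{N(S+1)}
$$

polynomials in $N+1$ variables. Two markets for which these polynomials have the same signs have the same runs on the grid. Indeed, each run of the first is a candidate, and the second follows it by induction on $t$.

A family of $M'$ real polynomials of degree at most $\Delta$ in $N+1$ variables has $O((M'\Delta)^{N+1})$ sign patterns, zeros included [20, 21]. Multiplying by the choices of willingness and of $t$, the number of sign vectors has logarithm

$$
O\big((1+\epsilon T)\log(1/\epsilon)\big)=O\big(\log(1/\epsilon)+\lambda\epsilon^{-n}\big).
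$$

For small $\lambda$ and $\epsilon$, this is less than $M\log2$. ∎

The price does not move after closing. Hence any market with at most $N$ agents whose closing price is within $\epsilon$ of this $f$ runs for more than $T$ epochs on some input.

## 4 Conclusions and Future Directions

Finite bank accounts make the market of [9] a universal approximator of fixed size. The smallest universal size in dimension $n$ lies between $n$ and $n+10$, while no fixed size works with unlimited funds. The effect survives when all beliefs are fixed, so it comes from budgets and indivisible shares and does not need time-varying purchase sets. For Lipschitz targets bounded away from $0$ and $1$, the closing time of our first construction is optimal up to logarithmic factors.

These are statements about representation. The constructions use unequal accounts specified to high precision and pass through prices very close to zero. We do not claim that a training algorithm would find them. They do show that the number of agents alone cannot bound the capacity of such a market, since eleven agents already have infinite VC dimension.

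The exact minimum number of agents remains open, as does the existence of a fixed-belief construction with polynomial closing time. It would also be useful to know whether universality at fixed size survives equal accounts, a positive margin $\tau$, or random arrivals.
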